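\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mdframed}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}

\title{A Short Proof of Chebyshev Acceleration for\\
Hamiltonian Monte Carlo via Averaged Gradient Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The speed of Hamiltonian Monte Carlo (HMC) depends on its integration times.
For a Gaussian target with condition number $\kappa$, Wang and Wibisono showed
that times chosen from the Chebyshev roots bring ideal HMC within
Wasserstein-2 distance $\epsilon$ of the target in
$O(\sqrt{\kappa}\log\frac1\epsilon)$ iterations. Their proof solves the
dynamics and bounds a product of cosines by studying the critical points of a
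transcendental function. We give a short, self-contained proof of the same
theorem, with the same integration times and constants, that needs neither
step. It rests on an identity obtained by one differentiation: apart from a
multiple of the initial velocity, the endpoint of a Hamiltonian trajectory is
an average of gradient descent steps taken along that trajectory. For a Gaussian
target, conservation of energy then shows that HMC contracts every
eigendirection at least as much as gradient descent does.
\end{abstract}

\section{Introduction}

Hamiltonian Monte Carlo (HMC) samples from a density proportional to $\exp(-f)$
by repeatedly giving a particle a random velocity and letting it move in the
potential $f$. The time for which it moves has a role similar to the step size
in optimization. For a strongly convex potential with condition number $\kappa$,
a constant integration time gives convergence in $O(\kappa\log\frac1\epsilon)$
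iterations, and no constant time avoids the factor $\kappa$, even for Gaussians
\citep{CV22}. Gradient descent on quadratics meets the same barrier, and
overcomes it by using the reciprocals of the Chebyshev roots as step sizes
\citep{Y53,AGZ21}. \citet{WW23} carried this idea over to sampling: their
Chebyshev integration time reduces the iteration count of ideal HMC on Gaussians
to $O(\sqrt\kappa\log\frac1\epsilon)$. Acceleration has since been obtained with
random integration times, for Gaussians \citep{J23,AGS24} and, in terms of total
integration time, for log-concave targets (see \citet{MSWW26} and the references
there). Those results concern other algorithms and do not give the bound for the
Chebyshev scheme. For that bound, the original proof is the only one we know of.
Its counterpart in optimization \citep{W24} invokes the same key lemma.

The key lemma compares the contraction factor of HMC, which is a product of
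cosines, with that of gradient descent. It is proved by differentiating
$\psi(s)=\cos(\frac\pi2\sqrt s)/(1-s)$, deriving a transcendental equation for
the critical points, evaluating $|\psi|$ at the solutions, and maximizing over
them. One may ask whether the comparison can instead be read directly from the
equations of motion.

We show that it can. For any potential, an HMC step is a noise term plus an
\emph{average of gradient steps} along the trajectory (Lemma~\ref{lem:avg}).
The noise cancels between two chains that share their velocities. For a Gaussian
target, the gap between the chains never exceeds its initial size during an
iteration, so the comparison with gradient descent is just the triangle
inequality. The flow is never solved, and no function has to be maximized. It
remains to bound the rate of gradient descent, which we do by factoring
$a^{2K}+b^{2K}$ (Lemma~\ref{lem:rate}).

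The theorem, the integration times and the idea of comparing HMC with gradient
descent are due to \citet{WW23}. Like them, we use the standard coupling by
shared velocities \citep{V21,CV22}. Lemma~\ref{lem:rate} is the classical
Chebyshev bound, and the factorization we use for it goes back to Cotes and
de~Moivre. Lemma~\ref{lem:avg} is the quarter-period case of the
variation-of-constants formula, familiar from trigonometric integrators
\citep[Chapter~XIII]{HLW06}. Conservation of energy for a particle released from
rest is the basis of Hamiltonian descent \citep{W24,FW25}. Averages along
Hamiltonian trajectories also appear in \citet{WSFMWW26} and \citet{MSWW26},
whose algorithms output an averaged point or stop at a random time. Our
contribution is to write the \emph{endpoint} of the flow as an average of gradient
steps, and to observe that this removes the analytic part of the proof.

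\section{Preliminaries}\label{sec:pre}

\subsection{Ideal HMC}

Let $\nu\propto\exp(-f)$ be the target distribution on $\R^d$. A
\emph{trajectory} of the potential $f$ is a solution of
\begin{equation}\label{flow}
\dot x(t)=v(t),\qquad \dot v(t)=-\nabla f(x(t)).
\end{equation}

\begin{mdframed}
\textbf{Algorithm 1: Ideal HMC.} The input is a point $x_0\sim\rho_0$ and times
$\eta_1,\dots,\eta_K$. For $k=1,\dots,K$:
\begin{enumerate}
\item Draw $\xi_k\sim\N(0,I_d)$, independently of the past.
\item Follow \eqref{flow} from $(x(0),v(0))=(x_{k-1},\xi_k)$, and let
$x_k=x(\eta_k)$.
\end{enumerate}
\end{mdframed}

We write $\rho_K$ for the law of $x_K$. The distance $W_2(\rho,\nu)$ is the
infimum of $(\E\|x-y\|^2)^{1/2}$ over all couplings of $x\sim\rho$ and
$y\sim\nu$.

\subsection{The quadratic case}\label{sec:quad}

We keep the normalization of \citet{WW23}:
\begin{equation}\label{quad}
f(x)=\sum_{j=1}^d\lambda_j\,x[j]^2,\qquad 0<m\le\lambda_j\le L,\qquad
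\kappa:=\frac Lm .
\end{equation}
Thus the $j$th coordinate has variance $1/(2\lambda_j)$ under $\nu$. Every
nondegenerate Gaussian takes this form after a rigid motion, which affects
neither Algorithm~1 nor $W_2$.

The energy $H(x,v)=f(x)+\frac12\|v\|^2$ is constant along trajectories, since its
derivative is $\langle\nabla f,v\rangle-\langle v,\nabla f\rangle=0$. For the
potential \eqref{quad}, the system \eqref{flow} is linear with a traceless
matrix, so its flow also preserves volume. The flow therefore preserves
$\nu\otimes\N(0,I_d)\propto\exp(-H)$, and so each iteration of Algorithm~1
preserves $\nu$.

\subsection{Chebyshev roots}

Fix an integer $K\ge1$. For $k=1,\dots,K$, let $\theta_k:=(k-\frac12)\pi/K$ and
\begin{equation}\label{roots}
r_k:=\frac{L+m}{2}-\frac{L-m}{2}\cos\theta_k\;\in[m,L].
\end{equation}
A gradient step of size $1/(2r_k)$ on \eqref{quad} multiplies the $j$th coordinate
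by $1-\lambda_j/r_k$. The following classical estimate (see, e.g.,
\citet[Section~2.3]{DST21}) controls $K$ such steps.

\begin{lemma}\label{lem:rate}
Let $q:=\frac{\sqrt L-\sqrt m}{\sqrt L+\sqrt m}$. For every $\lambda\in[m,L]$,
\[
\prod_{k=1}^K\Big|1-\frac{\lambda}{r_k}\Big|\le 2q^K .
\]
\end{lemma}

Appendix~\ref{app:rate} gives a direct algebraic proof.

\section{Acceleration via averaged gradient steps}

Given any permutation $\sigma$ of $\{1,\dots,K\}$, the scheme of \citet{WW23} is
\begin{mdframed}
\begin{equation}\label{time}
\textbf{(Chebyshev integration time)}\qquad
\eta_k=\frac{\pi}{2\sqrt{2r_{\sigma(k)}}}.
\end{equation}
\end{mdframed}
Here is their theorem.

\begin{theorem}[{\citealp[Theorem~1]{WW23}}]\label{thm:main}
Let $\nu\propto\exp(-f)$ with $f$ as in \eqref{quad}. For every $K\ge1$, every
permutation $\sigma$ and every initial law $\rho_0$, Algorithm~1 with the times
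\eqref{time} satisfies\footnote{If $L=m$ and $W_2(\rho_0,\nu)=\infty$, the right
side is read as $0$.}
\[
W_2(\rho_K,\nu)\le
2\left(1-\frac{2\sqrt m}{\sqrt L+\sqrt m}\right)^{K}W_2(\rho_0,\nu)
=2q^K\,W_2(\rho_0,\nu).
\]
In particular, $W_2(\rho_K,\nu)\le\epsilon$ whenever
$K\ge\frac{\sqrt\kappa+1}{2}\log\frac{2W_2(\rho_0,\nu)}{\epsilon}$. For a given
finite initial distance, $O(\sqrt\kappa\log\frac1\epsilon)$ iterations therefore
suffice.
\end{theorem}

Our proof uses the next identity, which does not require $f$ to be quadratic.

\begin{lemma}\label{lem:avg}
Let $\omega>0$ and $\eta=\frac{\pi}{2\omega}$. Every trajectory on $[0,\eta]$ of a
continuously differentiable potential $f$ satisfies
\begin{equation}\label{avg}
x(\eta)=\frac{v(0)}{\omega}
+\int_0^\eta\Big(x(t)-\frac{1}{\omega^2}\nabla f(x(t))\Big)\,p(t)\,dt,
\end{equation}
where $p(t):=\omega\cos(\omega t)$ is a probability density on $[0,\eta]$.
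\end{lemma}

The proof is one application of the product rule and is given in
Appendix~\ref{app:avg}. We now deduce the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take any coupling of $x_0\sim\rho_0$ and $y_0\sim\nu$. Run Algorithm~1 from both
points with the same velocities $\xi_1,\dots,\xi_K$, drawn independently of
$(x_0,y_0)$. Then $x_K\sim\rho_K$, and $y_K\sim\nu$ by Section~\ref{sec:quad}.

Fix $k$ and $j$, and let $z(t)$ be the $j$th coordinate of the difference of the two
trajectories in iteration $k$. Then $\ddot z=-2\lambda_jz$ and $\dot z(0)=0$, so
$z$ is a trajectory of the potential $\lambda_jz^2$ that starts at rest. Its
energy $\lambda_jz^2+\frac12\dot z^2$ is constant, which gives
$|z(t)|\le|z(0)|$. Hence
\begin{equation}\label{step}
|z(\eta_k)|
\overset{(a)}{=}\Big|1-\frac{\lambda_j}{r_{\sigma(k)}}\Big|\,
\Big|\int_0^{\eta_k}z(t)\,p(t)\,dt\Big|
\overset{(b)}{\le}\Big|1-\frac{\lambda_j}{r_{\sigma(k)}}\Big|\,|z(0)|,
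\end{equation}
where (a) is Lemma~\ref{lem:avg} with $\omega^2=2r_{\sigma(k)}$, and (b) holds
because $p$ is a probability density.

Since $z(0)=x_{k-1}[j]-y_{k-1}[j]$ and $z(\eta_k)=x_k[j]-y_k[j]$, we can chain
\eqref{step} over $k=1,\dots,K$. By Lemma~\ref{lem:rate},
\begin{equation}\label{path}
|x_K[j]-y_K[j]|\le 2q^K\,|x_0[j]-y_0[j]|.
\end{equation}
Squaring, summing over $j$ and taking expectations yields
$W_2(\rho_K,\nu)^2\le(2q^K)^2\,\E\|x_0-y_0\|^2$. The infimum over initial
couplings gives the stated bound. The iteration count follows from
$q=1-\frac{2}{\sqrt\kappa+1}\le\exp\big(-\frac{2}{\sqrt\kappa+1}\big)$.
\end{proof}

\section{Discussion and outlook}

The proof explains the form of the scheme \eqref{time}. A gradient step of size
$h$ corresponds to the integration time $\frac\pi2\sqrt h$, because this is when
the weight $p$ reaches zero and its total mass reaches one. Inequality
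\eqref{step} uses only that $r_{\sigma(k)}>0$, so any schedule of positive step
sizes for quadratics transfers to HMC in the same way. Also, \eqref{path} holds
for every realization of the velocities, so the theorem holds in Wasserstein
distances of every order.

Lemma~\ref{lem:avg} is valid for general potentials, but the rest of the argument
needs the dynamics to split into fixed one-dimensional oscillators. Otherwise the
averaged gradient steps involve Hessians that vary along the trajectory and need
not commute, and we obtain no accelerated bound. It would be interesting to know
whether \eqref{avg} helps to explain the gains that \citet{WW23} observed
numerically for non-Gaussian targets.

\appendix

\section{Proof of Lemma~\ref{lem:rate}}\label{app:rate}

\begin{proof}
The $2K$ roots of $u^{2K}+1$ are $e^{\pm i\theta_k}$. Pairing conjugate roots
gives, for all $a,b\in\mathbb C$,
\[
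a^{2K}+b^{2K}=\prod_{k=1}^K\big(a^2+b^2-2ab\cos\theta_k\big).
\]
Take $a,b=\frac12\big(\sqrt{L-\lambda}\pm\sqrt{m-\lambda}\big)$. Then
$a^2+b^2=\frac{L+m}{2}-\lambda$ and $2ab=\frac{L-m}{2}$, so the $k$th factor is
$r_k-\lambda$. For $\lambda\in[m,L]$, the numbers $a$ and $b$ are complex
conjugates, so $|a|^2=|b|^2=ab=\frac{L-m}{4}$. For $\lambda=0$ they are real, so
$b^{2K}\ge0$. These two choices give
\[
\prod_{k=1}^K|r_k-\lambda|\le2\Big(\frac{L-m}{4}\Big)^{K}
\qquad\text{and}\qquad
\prod_{k=1}^K r_k\ge\Big(\frac{(\sqrt L+\sqrt m)^2}{4}\Big)^{K}.
\]
Dividing the first by the second proves the lemma, since
$(L-m)/(\sqrt L+\sqrt m)^2=q$.
\end{proof}

\section{Proof of Lemma~\ref{lem:avg}}\label{app:avg}

\begin{proof}
By \eqref{flow} and the product rule, in which the two terms
$\pm v\sin(\omega t)$ cancel,
\[
\frac{d}{dt}\Big(x\sin(\omega t)+\frac{v}{\omega}\cos(\omega t)\Big)
=\Big(x-\frac{1}{\omega^2}\nabla f(x)\Big)\,\omega\cos(\omega t).
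\]
The differentiated expression equals $v(0)/\omega$ at $t=0$ and $x(\eta)$ at
$t=\eta$, so integrating gives \eqref{avg}. Finally, $p\ge0$ on $[0,\eta]$ and
$\int_0^\eta p(t)\,dt=\sin\frac\pi2=1$.
\end{proof}

\section{A comparison with the cosine-product argument}

This appendix is not needed for Theorem~\ref{thm:main}. Lemma~4 of \citet{WW23}
rests on the bound $|\psi(s)|\le1$ for $s\ge0$, where
$\psi(s)=\cos(\frac\pi2\sqrt s)/(1-s)$. Their Appendix~C shows that
$|\psi(s)|=\pi/\sqrt{16s+\pi^2(1-s)^2}$ at a critical point $s$, and then takes the
denominator to be smallest at $s=0$. However, $16s+\pi^2(1-s)^2<\pi^2$ for
$0<s<2-16/\pi^2$, so that route needs a further argument to exclude critical points
from this interval.

The lemma itself is correct, and our argument recovers it. Applying \eqref{avg}
with $\omega=1$ to the trajectory $x(t)=\cos(\sqrt s\,t)$ of the potential
$\frac s2x^2$ gives the classical formula for the Fourier transform of a cosine
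arch,
\[
\psi(s)=\int_0^{\pi/2}\cos(\sqrt s\,t)\cos t\,dt .
\]
So $\psi(s)$ is an average of numbers in $[-1,1]$.

\end{document}
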